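# Skewness and the selection threshold of linear screening for high-dimensional computer experiments

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which active inputs are retained by the best subset linear screening method of Li, Chen, and Xiong (2020). The design is a simple random sample of $n$ runs, the number of active inputs is fixed, $n^\alpha\le\log p=o(n)$ for some $\alpha>2/3$, and the subset size is proportional to $n/\log p$. In this regime the best linear approximation of the simulator does not determine the outcome. Each linear coefficient is shifted by an amount proportional to the skewness of the basis function before it is compared with the threshold. The shift is explicit when the nonlinear part of the simulator is skewed, and solves a variational problem otherwise. This gives the sharp minimum-signal constant for every continuous basis. It also shows that linear screening can detect pure interactions. For $(x_1-1/2)(x_2-1/2)$, which was proposed as a simulator that defeats every basis, we find the exact boundary between success and failure, and polynomial bases that succeed.

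**KEY WORDS:** Best linear approximation, best subset regression, Edgeworth expansion, interaction, sure screening.

## 1 Introduction

Computer simulators often have far more inputs than the experimenter has runs, and the first task is then to discard most of the inputs. Li, Chen, and Xiong (2020), hereafter LCX, proposed to do this with a deliberately misspecified model. They regress the output linearly on $b(x_1),\ldots,b(x_p)$ for a basis function $b$, and keep the $M$ inputs that give the smallest residual sum of squares.

Their theorem for random designs takes $b(x)=x$, fixed $M$, and $\log p=O(n^\alpha)$ with $\alpha<1$. It shows that all active inputs are kept if their coefficients in the best linear approximation (BLA) of the simulator are bounded away from zero. LCX regard a nonzero coefficient as indispensable, and offer $(x_1-1/2)(x_2-1/2)$ as a simulator for which no basis can work.

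For linear models, sufficient conditions for the sure screening property (Fan and Lv 2008) of oversized best subsets were given by Xiong (2014), Xu and Chen (2014), and Guo, Zhu, and Fan (2020). Roy, Tewari, and Zhu (2022) found the sharp signal threshold $\sqrt{2\log p/n}$ for Gaussian designs with known sparsity and polynomial $p$, and extended its sufficiency to sub-Gaussian designs. Their analysis uses the theory of spurious correlations of Fan, Shao, and Zhou (2018). All these guarantees require a nonzero linear coefficient. Inputs without one are usually left to model-free methods such as that of Li, Zhong, and Zhu (2012).

This paper finds how far the condition on the BLA can be weakened when $M\log p/n\to R\in(0,\infty)$ and $n^\alpha\le\log p=o(n)$, $\alpha>2/3$. Such an $M$ is smaller than the customary $n/\log n$. The selected inert inputs then fit a fixed fraction of the residual. If $b$ is skewed, they fit a skewed residual slightly better than a symmetric one. An input that affects only the conditional variance can make the residual more skewed, and so can earn a place in the subset. The same effect can cancel a genuine linear signal. We know of no earlier selection threshold for best subset regression that exhibits this effect.

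The proof computes the optimal fit up to an error $o(\log p/n)$. For Gaussian columns, the leading term is known from sparse regression codes (Venkataramanan, Sarkar, and Tatikonda 2014; Venkataramanan and Tatikonda 2017); see Reeves and Venkataramanan (2026) for finite-length bounds. We need the next two terms for non-Gaussian columns. The exponentially decaying coefficients used below come from the first of these papers. Lemma 4 is a quantitative form of the multivariate covering lemma (El Gamal and Kim 2011), and the constraints on partial fits are analogous to those in the model of Derrida (1985).

Section 2 states the assumptions. Section 3 gives the selection threshold, and Section 4 applies it to pure interactions. Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 Best linear approximation and its residual

Fix a nonconstant $b\in C[0,1]$. Let $B$ be $b$ standardized to mean zero and variance one under the uniform distribution. Put $\rho=(\log p)/n$.

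**Assumption 1.** The integer $p_0$ is fixed, and the simulator $y=f_n(\mathbf x)$ satisfies
$$\sup_{\mathbf x\in[0,1]^p}\Big|f_n(\mathbf x)-\beta_0-\sum_{j=1}^{p_0}\beta_jB(x_j)-\sigma g(x_1,\ldots,x_{p_0})\Big|=o(\rho).$$
Here $\sigma>0$ and $g\in C[0,1]^{p_0}$ are fixed, with $\int g=\int gB(x_j)=0$ and $\int g^2=1$. The coefficients $\beta_j$ may depend on $n$, and
$$\frac{\beta_j}{\sigma\sqrt{2\rho}}\to\theta_j\in[-\infty,\infty],\qquad j=1,\ldots,p_0.$$

Up to the $o(\rho)$ term, the linear part is the BLA and $\sigma g$ is its residual. Any fixed continuous function of $p_0$ inputs that differs from its BLA satisfies Assumption 1, with $\theta_j\in\{0,\pm\infty\}$. We call the first $p_0$ inputs active and the others inert.

**Assumption 2.** The design entries $x_{ij}$ are independent and uniform on $[0,1)$. Moreover, $\rho\to0$, $\log p\ge n^\alpha$ for some $\alpha>2/3$, and $M\rho\to R\in(0,\infty)$.

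Let $\widehat{\mathcal A}$ be an $M$-subset minimizing the residual sum of squares of the regression of $y$ on an intercept and $b(x_j)$, $j\in\widehat{\mathcal A}$. All results also hold for subsets within a factor $1+o(\rho)$ of the minimum. We call input $j$ *retained* if $P(j\in\widehat{\mathcal A})\to1$, and *discarded* if this probability tends to zero.

Write
$$\kappa=\int B^3,\qquad \kappa_4=\int B^4-3,\qquad \gamma=\int g^3,\qquad \gamma_4=\int g^4-3,$$
$$h_j=\int g^2B(x_j),\qquad \Lambda=\frac{|\kappa|(1-e^{-3R})}{3}.$$
Thus $h_j$ is the coefficient of input $j$ in the BLA of $g^2$.

## 3 Asymptotic threshold of linear screening

**Theorem 1.** *Under Assumptions 1 and 2, suppose that $\gamma\ne0$ or $\kappa=0$, and put $\lambda=\operatorname{sgn}(\gamma)\Lambda$. Then an active input $j$ is*
$$\text{retained if }\ |\theta_j-\lambda h_j|>1,\qquad\text{discarded if }\ |\theta_j-\lambda h_j|<1.\tag{1}$$

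When $\gamma=0$, the fit must create any skewness that it exploits, and $\lambda$ is determined by a trade-off. Let $\mathcal F$ be the set of nonincreasing functions $u:(0,R)\to[0,1]$ such that
$$\int_0^su\le\frac{1-e^{-2s}}2\quad(0\le s\le R),\qquad\text{with equality at }s=R.$$
This set is compact in $L^1$. By Karamata's inequality, $u(s)=e^{-2s}$ is the unique maximizer of both $\int u^{3/2}$ and $\int u^2$ over $\mathcal F$. In particular, the maximum of $|\kappa|\int u^{3/2}$ is $\Lambda$. For $|\lambda|\le\Lambda$, define
$$\Gamma(\lambda)=\max\Big\{\frac{\kappa_4\gamma_4}6\int u^2:\ u\in\mathcal F,\ |\kappa|\int u^{3/2}\ge|\lambda|\Big\}-\Big(\gamma_4+\frac23\Big)\lambda^2.\tag{2}$$

**Theorem 2.** *Under Assumptions 1 and 2, suppose that $\gamma=0$. Let $\mathcal L$ be the set of maximizers over $[-\Lambda,\Lambda]$ of*
$$\Gamma(\lambda)+\sum_{j=1}^{p_0}\max\{\lambda^2h_j^2-1,\ 2\lambda\theta_jh_j-\theta_j^2\},\tag{3}$$
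*where the second entry is $-\infty$ if $\theta_j$ is infinite. Each conclusion in (1) holds if its inequality holds for all $\lambda\in\mathcal L$.*

These theorems give the weakest lower bound on the BLA coefficients that guarantees sure screening.

**Theorem 3.** *Under Assumption 2, put $C_b=1+\Lambda\max|B|$.*

*(a) If Assumption 1 holds and $\min_j|\theta_j|>C_b$, then all active inputs are retained.*

*(b) For every $\theta<C_b$, there is a simulator satisfying Assumption 1, with $p_0=2$ and $\min_j|\theta_j|>\theta$, for which both active inputs are discarded.*

For the linear basis, $C_b=1$. In the present regime, the constant lower bound that LCX place on $|\operatorname{Cov}(f_n,x_j)|$ can therefore be lowered to $(1+\epsilon)\sigma\sqrt{\log p/(6n)}$, and no further. For their quadratic basis $-4x^2+4x-2/3$, we have $|\kappa|=2\sqrt5/7$ and $\max|B|=\sqrt5$. Hence
$$C_b=1+\tfrac{10}{21}(1-e^{-3R}),$$
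and the usual threshold $\sigma\sqrt{2\log p/n}$ does not suffice.

## 4 Use of skewed basis functions

For both bases of LCX, $\Lambda|h_j|\le10/21$. An input with zero BLA coefficient is then discarded, as they expected. More strongly skewed bases behave differently.

For example, take $b(x)=x^4$, $R=1$, and
$$f=(x_1^{20}-1/21)(x_2^{20}-1/21).$$
The best additive approximation of $f$ is zero, and $\gamma>0$. Here $\kappa=18/13$ and $h_1=h_2\approx2.448$, so $\Lambda h_j\approx1.07$. By Theorem 1, both inputs are retained.

Call a fixed nonconstant $f\in C[0,1]^{p_0}$ a *pure interaction* if $E(f\mid x_j)$ is constant for every $j$.

**Theorem 4.** *Under Assumption 2, let $f$ be a pure interaction.*

*(a) If $\operatorname{Var}(f\mid x_j)$ is constant, then input $j$ is discarded for every basis.*

*(b) If $f$ has nonzero third central moment, there is a polynomial basis, depending on $f$ and $R$, that retains every input for which $\operatorname{Var}(f\mid x_j)$ is not constant.*

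Thus $\cos 2\pi(x_1+x_2)$ does defeat every basis in this regime. The example of LCX has zero skewness, and Theorem 2 settles it.

**Theorem 5.** *Under Assumption 2, let $f=(x_1-1/2)(x_2-1/2)$. Let $c_b$ be the correlation between $b(x)$ and $(x-1/2)^2$ for uniform $x$. Both inputs are retained if*
$$\kappa^2(1-e^{-3R})^2\Big(c_b^2-\frac{17}{30}\Big)>\frac{45}4,\tag{4}$$
*and both are discarded if the reverse strict inequality holds. For every $R>0$, the basis $b(x)=(2x-1)^2+\sqrt N\,x^N/5$ satisfies (4) for all sufficiently large fixed $N$.*

## 5 Discussion

When $M\log p$ is comparable to $n$, the inert inputs change the loss function that acts on the active ones. Under our assumptions, a nonzero BLA coefficient is then not necessary for selection, and one above the usual threshold is not always sufficient. This does not conflict with the theorems of LCX, whose random-design result keeps $M$ fixed.

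The results are asymptotic and concern the best subset itself. They do not cover the algorithms used to approximate it, equality in (1) or (4), or $R=\infty$. We have not determined how small $\log p$ can be before the skewness effect disappears.

## Appendix

### A. Notation

We take $\sigma=1$ and $\beta_0=0$. We also drop the $o(\rho)$ term in Assumption 1, since it changes each root mean squared residual by $o(\rho)$, which the proofs tolerate.

*Case I* is $\kappa\gamma\ne0$. Changing the signs of $b$ and $f_n$ leaves (1) unchanged, so in this case we assume $\kappa,\gamma>0$. *Case II* is $\kappa\gamma=0$.

Brackets $\langle\cdot\rangle$ denote averages over the $n$ runs. We identify $g$ and $B_j=B(x_j)$ with their vectors of values. An *inert column* is a vector $B_l$ with $l>p_0$. Assumption 2 gives
$$n^{-1/2}=o(\rho),\qquad M\log n=o(n\rho),\qquad \rho':=\rho-\sqrt{\rho/n}\,\log n=\rho-o(\rho^2).$$
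We may thus assume that the finitely many sample moments of $(g,B_1,\ldots,B_{p_0})$ used below are within $o(\rho)$ of their expectations.

Let $Z_1,Z_2,\ldots$ be independent with the law $\mu$ of $B(x)$. The symbol $E$ integrates over these variables with the run fixed. We write $H_l$ for the monic Hermite polynomials, $\varphi$ for the standard normal density, $\mathbf e_j$ for the coordinate vectors, and $[j]=\{1,\ldots,j\}$.

A *target* is a sequence of vectors $r\in\mathbb R^n$ with uniformly bounded entries, $\langle r^2\rangle=1$, and $\langle(r-g)^2\rangle\to0$. Put $\gamma_r=\langle H_3(r)\rangle$, so that $\gamma_r\to\gamma$.

Let $M-p_0\le m\le M$. Call $a\in\mathbb R^m$ *admissible* if $\max|a_t|=O(\sqrt\rho)$ and $1-\|a\|^2$ is bounded below by a positive constant. For $0\le j\le m$, put
$$r_j=r-\sum_{t\le j}a_tZ_t,\qquad v_j=1-\sum_{t\le j}a_t^2,\qquad k_j=\kappa\sum_{t\le j}a_t^3,$$
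$$\ell_j=-\tfrac12\log v_j,\qquad \xi_j=\tfrac12(r_j^2/v_j-1).$$
For each run, let $G_j$ be the law with $\mu^j$-density proportional to $e^{-\xi_j}$. For $\tau\in\mathbb R^m$, let $P^\tau$ have $\mu^m$-density proportional to $\exp(-\xi_m+\sum_j\tau_j\xi_j)$. Define
$$\mathcal E_j=\ell_j+\langle\log Ee^{-\xi_j}\rangle,\qquad \mathcal K(\tau)=\big\langle\log E_{G_m}e^{\sum_j\tau_j\xi_j}\big\rangle.$$

Finally, put $r_*=1+\max_j|r_j|$. Then $r_*=O(\rho^{-1/2})$, and $Ee^{cr_*^2}\le C$ by the maximal Hoeffding inequality. By Jensen's inequality, the density of $P^\tau$ is at most $Ce^{C\|\tau\|_1r_*^2}$ for $\|\tau\|_1\le1$. Hence each moment of $r_*$ is bounded under $P^\tau$ when $\|\tau\|_1$ is below a small constant.

### B. Lemmas

We use the following consequence of Lindeberg's replacement method. If $\max|a_t|=O(\sqrt\rho)$, $\|a\|=O(1)$, and $v$ is bounded away from $0$ and $\infty$, then uniformly in $x\in\mathbb R$,
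$$Ee^{-(x-a'Z)^2/(2v)}=\sqrt{v/w}\;e^{-x^2/(2w)}+O(\sqrt\rho),\qquad w=v+\|a\|^2.\tag{A.1}$$

**Lemma 1.** *There are positive constants $\delta,T,c,C$ such that the following hold with probability tending to one.*

*(a) Let $r$ be a linear combination of $1,g,B_1,\ldots,B_{p_0}$ and $q$ inert columns. Let $z_1,\ldots,z_j$ be further distinct inert columns, with $j+q\le2M$. Put $Q(z)=\sum_{t\le j}c_t(r-\sum_{s\le t}a_sz_s)^2$. Uniformly over these choices and all coefficients bounded by $n$,*
$$\langle Q(z)\rangle-\langle\log Ee^{Q(Z)}\rangle\le(j+q)\rho+o(\rho).$$

*(b) Let $V$ be a linear combination of $1,B_1,\ldots,B_{p_0}$ and at most $\delta/\rho$ inert columns, with a unit coefficient vector. Then $0.9\le\langle V^2\wedge T^2\rangle\le\langle V^2\rangle\le1.1$.*

*(c) If up to $M$ inert columns are allowed in $V$, then $\langle V^2\rangle\ge c$.*

*(d) Every inert column $z$ satisfies $|\langle gz\rangle|\le C\sqrt\rho$.*

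*Proof.* In (a) and (b), it suffices to take coefficients on a grid of mesh $n^{-10}$. This grid has $e^{O(M\log n)}=e^{o(n\rho)}$ points.

For fixed indices and coefficients, the exponential of $n$ times the left side of (a) has conditional mean one given $r$. Markov's inequality and a union bound over the grid and at most $p^{j+q}$ index choices prove (a).

In (b), the entries of a fixed $V$ are independent and uniformly sub-Gaussian, with second moment one. For large $T$, Bernstein's inequality bounds the failure probability by $e^{-c'n}$. There are at most $e^{\delta n+o(n)}$ choices of $V$, so a small $\delta$ suffices. Part (d) follows from Hoeffding's inequality.

For (c), write $V=V_1+V_2$, where $V_2$ contains the inert terms with coefficients at most $\sqrt{\rho/\delta}$ in absolute value. Let $s$ be the norm of these coefficients. Part (b) applies to $V_1$. Applied to a bounded number of blocks, it also gives $\langle V_2^2\rangle\le Cs^2$. This proves (c) when $s$ is below a small constant $s_0$. Otherwise, apply (a) with $r=V_1$ and $Q=-V^2/(2v)$. By (A.1),
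$$\langle V^2\rangle/(2v)\ge\log(s_0/\sqrt v)-R-o(1),$$
which exceeds one for a small fixed $v$. ∎

**Lemma 2.** *For a target $r$ and admissible $a$, uniformly in $j\le l\le m$,*
$$\mathcal E_j=\frac{\gamma_r}6k_j+\frac{\kappa_4\gamma_4}{24}\sum_{t\le j}a_t^4-\frac{\gamma_4+2/3}8k_j^2+o(\rho),\tag{A.2}$$
$$\partial_j\mathcal K(0)=\frac\gamma2(k_m-k_j-v_jk_m)+o(\sqrt\rho),\qquad \partial_j\partial_l\mathcal K(0)=\frac12\Big(\frac{v_l}{v_j}-v_jv_l\Big)+o(1).\tag{A.3}$$
*The second and third partial derivatives of $\mathcal K$ are uniformly bounded when $\|\tau\|_1$ is below a small constant.*

*Proof.* The last statement follows from the moment bounds on $r_*$.

Let $Y_j=\sum_{t>j}a_tZ_t+\sqrt{v_m}N_0$, with $N_0$ an independent standard normal variable. Let $\psi$ be the density of $Y_0$. Since $\langle r^2\rangle=1$, we have $\mathcal E_m=\langle\log(\psi/\varphi)(r)\rangle$. Also, $G_m$ is the law of $Z$ given $Y_0=r$, and under this conditioning $r_j=Y_j$.

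For a fixed polynomial $F$ and imaginary $s$, the transform $E[F(Y_j,Y_l)e^{sY_0}]$ is bounded by a polynomial in $|s|$ times $e^{-v_m|s|^2/2}$. We may therefore discard $|s|>\rho^{-1/20}$, expand the cumulant generating functions on the remaining range, and invert term by term. The inverse transform of $s^le^{s^2/2}$ is $H_l\varphi$.

Taking $F=1$ gives, uniformly on bounded sets,
$$\log\frac\psi\varphi=\frac{k_m}6H_3+\frac{\kappa_4\sum a_t^4}{24}H_4+\frac{k_m^2}{72}(H_6-H_3^2)+O(\rho^{3/2}).$$
Since $H_3^2-H_6=9H_4+18H_2+6$, this proves (A.2) for $j=m$. Truncating $a$ gives the other cases.

Put $k=k_m-k_j$. Differentiating $Ee^{sY_j}$ twice gives, up to terms of order $\rho$,
$$E[(Y_j^2/v_j-1)e^{sY_0}]=(v_js^2+ks^3+ks/v_j)(1+k_ms^3/6)e^{s^2/2}.$$
Invert, divide by $\psi$, and use $H_2H_3=H_5+6H_3+6H_1$. This yields
$$2E_{G_m}\xi_j=v_jH_2(r)+(k-v_jk_m)H_3(r)+(k/v_j-v_jk_m)r+O(\rho).$$
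Averaging proves the first part of (A.3).

For the second part only the Gaussian term matters, in which $Y_j$ is a Brownian motion at time $v_j$. There the covariance of $Y_j^2/(2v_j)$ and $Y_l^2/(2v_l)$ is $v_l/(2v_j)$. The covariance of their conditional means given $Y_0$ is $v_jv_l/2$. Their conditional covariance is affine in $Y_0^2$, so its average over the runs is the difference of these two numbers. ∎

In the next two lemmas, $r$ is a target, $a$ is admissible, and $P=P^\tau$ with $\|\tau\|_1=O(\sqrt\rho)$. For $S\subset[m]$, let $P_S$ be the marginal of $P$ on $S$, and define
$$I(S)=\langle \mathrm{KL}(P_S\,\|\,\mu^S)\rangle,\qquad I_t=I([t])-I([t-1]).$$
Lemma 2 gives $\langle E_P\xi_j\rangle=\partial_j\mathcal K(\tau)=O(\sqrt\rho)$.

**Lemma 3.** *Uniformly in $t$ and $j$,*
$$I_t=\ell_t-\ell_{t-1}+O(\rho^{3/2}),\qquad \langle\mathrm{KL}(P_{[j]}\,\|\,G_j)\rangle=O(\rho).$$

*Proof.* Replacing $Z_t$ by $z$ changes the log density of $P$ by
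$$a_t(z-Z_t)r_m/v_m+O(\rho r_*),\tag{A.4}$$
which is bounded. The conditional $\mu$-density of $Z_t$ given all other coordinates is thus bounded away from $0$ and $\infty$, and equals $1+a_tzr_m/v_m+O(\rho r_*^2)$.

Let $E_t$ denote expectation under $P$ given $Z_1,\ldots,Z_{t-1}$. For $s\ge t$ it follows that
$$E_tZ_s=a_sE_tr_m/v_m+O(\rho E_tr_*^2).$$
Substituting into $r_{t-1}=E_t(r_m+\sum_{s\ge t}a_sZ_s)$ gives
$$E_tr_m/v_m=r_{t-1}/v_{t-1}+O(\sqrt\rho\,E_tr_*^2).$$
The density of $Z_t$ given its predecessors is therefore
$$\pi_t(z)=1+a_tz\,r_{t-1}/v_{t-1}+O(\rho E_tr_*^2),\tag{A.5}$$
and is again bounded away from $0$ and $\infty$. Expanding $\int\pi_t\log\pi_t\,d\mu$, we obtain
$$I_t=\frac{a_t^2\langle E_Pr_{t-1}^2\rangle}{2v_{t-1}^2}+O(\rho^{3/2})=\frac{a_t^2}{2v_{t-1}}+O(\rho^{3/2}).$$
This is the first claim.

The same argument gives (A.5) for $G_j$, with error $O(\rho E_{G_j}[1+r_j^2\mid Z_1,\ldots,Z_{t-1}])$. Tilting by a decreasing function of $r_j^2$ lowers the mean of $r_j^2$, so this error is $O(\rho(1+r_{t-1}^2))$. The conditional densities under $P$ and $G_j$ thus differ by $O(\rho^2)$ in mean square under $P$. The chain rule bounds the divergence by $O(m\rho^2)=O(\rho)$. ∎

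**Lemma 4.** *Suppose that $r,a,\tau$ depend only on the active columns, and that $I(S)\le|S|\rho'$ for all $S\subset[m]$. With probability tending to one, there are distinct inert columns $z_1,\ldots,z_m$ such that*
$$\Big\langle\Big(r-\sum_ta_tz_t\Big)^2\Big\rangle=\langle E_Pr_m^2\rangle+o(\rho).\tag{A.6}$$

*Proof.* Condition on the active columns. For one run, let $p_S=dP_S/d\mu^S$. By (A.4), Jensen's inequality, and the Efron–Stein inequality, $E(p_S-1)^2\le C|S|\rho$.

For $x\ge0$ and $0\le s\le1/2$, we have $x^{1+s}\le x+sx\log x+Cs^2(x-1)^2$. Let $\mathbb Q$ be the product of the laws $P$ over the runs, and $L_S$ the product of the densities $p_S$. Then
$$E_{\mathbb Q}L_S^s\le\exp\{n|S|(s\rho'+Cs^2\rho)\}.$$
Put $\Delta=n(\rho-\rho')=\sqrt{n\rho}\log n$ and take $s=\Delta/(4Cn\rho)$. Markov's inequality gives
$$\mathbb Q\{L_S>(pe^{-\Delta/2})^{|S|}\}\le e^{-c|S|\log^2n}.$$
Let $\mathcal G$ be the event that (A.6) holds and $L_S\le(pe^{-\Delta/2})^{|S|}$ for all $S$. A union bound and Chebyshev's inequality give $\mathbb Q(\mathcal G)\to1$.

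Form $m$ disjoint groups of $p'=\lfloor(p-p_0)/m\rfloor$ inert columns. Let $X$ be the average of $L_{[m]}1_{\mathcal G}$ over all choices of one column from each group. Its mean under the design distribution is $\mathbb Q(\mathcal G)$.

Suppose two choices agree exactly on $S$. Drop the indicator of the second and integrate out its other columns, which leaves $L_S$. The expected product of the two terms is therefore at most $(pe^{-\Delta/2})^{|S|}$. Such pairs form a fraction at most $(p')^{-|S|}$ of all pairs. The second moment of $X$ is thus at most $(1+2me^{-\Delta/2})^m\to1$. Hence $X>0$ with probability tending to one. ∎

We next evaluate the best fit to a target. For given columns and coefficients, write
$$d=-\tfrac12\log\Big\langle\Big(r-\sum_ta_tz_t\Big)^2\Big\rangle.$$
Let $a_t^*=(e^{-2(t-1)\rho}-e^{-2t\rho})^{1/2}$, and use the following conventions.

- In Case I, $\mathcal D=\{\Lambda\}$ and $c_n=(\kappa\gamma/6)\sum_{t\le M}(a_t^*)^3$. The constant $\Gamma(\Lambda)$ is specified in the next proof and depends only on $\kappa,\kappa_4,\gamma,\gamma_4,R$.
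- In Case II, $\mathcal D=[-\Lambda,\Lambda]$, $c_n=0$, and $\Gamma$ is given by (2).

For $\lambda\in\mathcal D$, put
$$\mathcal V(r,\lambda)=c_n+\tfrac13\sqrt{2\rho}\,\lambda(\gamma_r-\gamma)+\rho\,\Gamma(\lambda).$$

Both bounds on $d$ come from one identity. Given numbers $\bar\xi_1,\ldots,\bar\xi_m$, define
$$A_j=\ell_j-\mathcal E_j-\bar\xi_j,\qquad A(\tau)=A_m+\sum_j\tau_j\bar\xi_j-\mathcal K(\tau),$$
$$\Omega(\omega,\nu)=\mathcal E_m-\sum_j\omega_j(\ell_j-j\rho-\mathcal E_j)+\mathcal K(\omega+\nu\mathbf e_m)-\nu^2/4.$$
Direct substitution gives
$$\ell_m-\bar\xi_m+\nu\bar\xi_m-\frac{\nu^2}4=\Omega(\omega,\nu)+A(\omega+\nu\mathbf e_m)+\sum_j\omega_j(A_j-j\rho).\tag{A.7}$$

**Lemma 5.** *Work on the event of Lemma 1. Let $r$ be a target of the form in Lemma 1(a), with $q\rho\to0$. Let $z_1,\ldots,z_m$ be further distinct inert columns and $a$ be admissible, with $\ell_m\to R$ and $d\to R$. Every subsequence has a further subsequence and a $\lambda\in\mathcal D$ for which*
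$$d\le m\rho+\mathcal V(r,\lambda)+2q\rho+o(\rho+\sqrt\rho\,|\gamma_r-\gamma|).$$

*Proof.* Order the columns so that $|a_t|$ is nonincreasing. Let $\bar\xi_j=\langle\xi_j\rangle$, evaluated at $Z=z$. Lemma 1(a) gives, for small $\|\tau\|_1$,
$$A_j\le(j+q)\rho+o(\rho),\qquad A(\tau)\le(m+q)\rho+o(\rho).\tag{A.8}$$
Since $d=\ell_m-\frac12\log(1+2\bar\xi_m)$, we have $\bar\xi_m\to0$ and
$$d=\ell_m-\bar\xi_m+\bar\xi_m^2+O(|\bar\xi_m|^3).\tag{A.9}$$
Take $\nu=2\bar\xi_m$ in (A.7). For any $\omega\ge0$ with $\|\omega\|_1=O(\sqrt\rho)$, we get
$$d\le m\rho+\Omega(\omega,\nu)+2q\rho+o(\rho+\nu^2).\tag{A.10}$$

*The limiting coefficients.* Take $\tau=t\mathbf e_j$ in (A.8), with $t>0$ small and fixed. Lemma 2 gives $t\bar\xi_j\le Ct^2+o(1)$. Hence $\max_j\bar\xi_j\le o(1)$, and the first part of (A.8) gives $\ell_j\le j\rho+o(1)$ uniformly.

By Helly's theorem, along a subsequence the functions $s\mapsto a_{\lceil s/\rho\rceil}^2/(2\rho)$ converge to a nonincreasing function $u$. The bound on $\ell_j$ and $\ell_m\to R$ show that $u\in\mathcal F$. We may also assume that $k_m/(2\sqrt{2\rho})\to\lambda_0$, where $|\lambda_0|\le|\kappa|\int u^{3/2}$. By Lemma 2,
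$$\Omega(0,\nu)=\mathcal E_m+\nu\,\partial_m\mathcal K(0)-(e^{-4R}/4+o(1))\nu^2.\tag{A.11}$$

*Case II.* Here $\partial_m\mathcal K(0)=o(\sqrt\rho)$. By (A.10) and (A.11), $d\le m\rho+\mathcal E_m+2q\rho+o(\rho)$. The claim follows from (A.2) and (2), with $\lambda=\lambda_0$.

*Case I.* If $\lambda_0<\Lambda$, the same bounds give $d\le m\rho+c_n-c\sqrt\rho+2q\rho$ for some $c>0$, which is stronger than the claim. So suppose that $\lambda_0=\Lambda$. Then $u(s)=e^{-2s}$, and the negative coefficients contribute $o(\sqrt\rho)$ to $\sum|a_t|^3$. Uniformly in $j$,
$$v_j=e^{-2j\rho}+o(1),\qquad \frac{k_j}{2\sqrt{2\rho}}=\frac{\kappa(1-e^{-3j\rho})}3+o(1).\tag{A.12}$$
Define
$$s_t=\frac{|a_t|^3-(a_t^*)^3}{a_t^2-(a_t^*)^2},\qquad \omega_j(a)=\frac{\kappa\gamma_r}6(s_j-s_{j+1})\frac{e^{-2j\rho}-e^{-2\ell_j}}{\ell_j-j\rho},$$
with $s_{m+1}=0$ and the ratios extended by continuity. The $s_t$ are secant slopes of the convex function $x^{3/2}$ between two nonincreasing sequences, so they are nonincreasing. Thus $\omega(a)\ge0$ and $\|\omega(a)\|_1=O(\sqrt\rho)$. Summation by parts gives
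$$\frac{\kappa\gamma_r}6\sum_t|a_t|^3-\sum_j\omega_j(a)(\ell_j-j\rho)=\frac{\kappa\gamma_r}6\sum_{t\le m}(a_t^*)^3.\tag{A.13}$$

If $t\rho\to s\in(0,R)$, then $s_t/\sqrt{2\rho}\to\frac32e^{-s}$. Consider the measure with mass $\omega_j(a)/\sqrt\rho$ at $j\rho$. Its total mass is bounded. On continuous functions vanishing at zero, it converges to
$$\frac{\kappa\gamma}{\sqrt2}\big(e^{-3s}1_{(0,R)}(s)\,ds+e^{-3R}\delta_R\big).$$
By Lemma 2 and (A.12), the quantities $\mathcal E_j/\sqrt\rho$, $\partial_j\mathcal K(0)/\sqrt\rho$, and $\partial_j\partial_l\mathcal K(0)$ converge uniformly to continuous functions of $j\rho$ and $l\rho$. These functions vanish when an argument is zero. A second-order expansion of $\mathcal K$ now gives, for $\omega=\omega(a)$,
$$\Omega(\omega,\nu)=\frac{\gamma_r}6k_m-\sum_j\omega_j(\ell_j-j\rho)+\rho\,\Pi(\nu/\sqrt\rho)+o(\rho+\nu^2).\tag{A.14}$$
Here $\Pi$ is a quadratic polynomial with leading coefficient $-e^{-4R}/4$. It depends only on $\kappa,\kappa_4,\gamma,\gamma_4,R$.

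Set $\Gamma(\Lambda)=\max\Pi$. The claim follows from (A.10), (A.13), (A.14), and $k_m\le\kappa\sum|a_t|^3$, because
$$\frac{\kappa\gamma_r}6\sum_{t\le m}(a_t^*)^3=c_n+\tfrac13\sqrt{2\rho}\,(\Lambda+o(1))(\gamma_r-\gamma)+O(\rho^{3/2}).\qquad∎$$

**Lemma 6.** *Let $r$ be a target depending only on the active columns, with $\gamma_r-\gamma=O(\sqrt\rho)$. Let $\lambda\in\mathcal D$. With probability tending to one, some $m$ inert columns and coefficients give*
$$d\ge m\rho+\mathcal V(r,\lambda)-o(\rho).$$

*Proof.* We construct a law $P=P^\tau$ to which Lemma 4 applies, and now put $\bar\xi_j=\langle E_P\xi_j\rangle=O(\sqrt\rho)$. The resulting columns satisfy (A.9) up to $o(\rho)$. Since $\bar\xi_m^2\ge\nu\bar\xi_m-\nu^2/4$, their $d$ is at least the left side of (A.7), less $o(\rho)$. By the definitions,
$$A(\tau)=I([m]),\qquad A_j=I([j])-\langle\mathrm{KL}(P_{[j]}\,\|\,G_j)\rangle.\tag{A.15}$$

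*Case I.* Take $\omega=\omega(a^*)$, let $\nu/\sqrt\rho$ maximize $\Pi$, and put $\tau=\omega+\nu\mathbf e_m$. Parametrize positive coefficient vectors by $x_t=\ell_t-\ell_{t-1}\in[\rho/2,2\rho]$. By Lemma 3, the continuous map
$$x\mapsto(x_t-I_t+\rho')_{t\le m}$$
sends this cube into itself. Brouwer's theorem gives an $a$ with $I_t=\rho'$ for every $t$. The chain rule and convexity of relative entropy give $I(S)\le\sum_{t\in S}I_t=|S|\rho'$, so Lemma 4 applies.

At the fixed point, $x_t=\rho+O(\rho^{3/2})$. Hence $a_t=a_t^*(1+O(\sqrt\rho))$ and $\ell_j-j\rho=O(\sqrt\rho)$. By Taylor's theorem, (A.13) holds with the weights $\omega(a^*)$ up to $O(\rho^{3/2})$. Formulas (A.12) and (A.14) hold as before. Consequently $\Omega(\omega,\nu)=\mathcal V(r,\Lambda)+o(\rho)$.

By (A.15) and Lemma 3, $A(\tau)=m\rho-o(\rho)$ and $A_j-j\rho=O(\rho)$. Substituting into (A.7) proves the claim.

*Case II.* Let $u$ attain the maximum in (2), and let $\bar u$ be its mean on $(0,R)$. Fix $\epsilon\in(0,1)$ and put $u_\epsilon=(1-\epsilon)u+\epsilon\bar u$. By strict concavity of $1-e^{-2s}$, there is a $c>0$ such that
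$$\Phi(s):=-\tfrac12\log\Big(1-2\int_0^su_\epsilon\Big)\le s-c\min(s,R-s),\qquad\Phi(R)=R.$$
Take $\tau=0$ and $a_t^2=2\vartheta\int_{(t-1)R/m}^{tR/m}u_\epsilon$. Choose the signs so that, for $\vartheta\to1$, $k_m/(2\sqrt{2\rho})$ tends to the point $\lambda_\epsilon$ nearest to $\lambda$ with $|\lambda_\epsilon|\le|\kappa|\int u_\epsilon^{3/2}$.

Lemma 3 gives $I([m])=\ell_m+O(\sqrt\rho)$. By continuity we can choose $\vartheta\to1$ with $I([m])=m\rho'$. The increments of $\ell_t$ are then $1+o(1)$ times those of $\Phi(tR/m)$, uniformly in $t$.

The law $G_m$ does not depend on the order of the coordinates, so Lemma 3 also applies with any set $S$ listed first. Since $|a_t|$ is nonincreasing, for $|S|=j$ we obtain
$$I(S)\le\ell_j+O(j\rho^{3/2}),\qquad I([m])-I(S)\ge\ell_m-\ell_j-O((m-j)\rho^{3/2}).$$
The first bound gives $I(S)\le j\rho'$ for $j\le m/2$, and the second gives it for $j>m/2$. Thus Lemma 4 applies.

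Taking $\omega=0$ and $\nu=0$ in (A.7) yields $d\ge m\rho+\mathcal E_m-o(\rho)$. Apply (A.2) and let $\epsilon\to0$ slowly. ∎

### C. Proofs of theorems

**Proof of Theorems 1 and 2.** Consider a subset consisting of active inputs $J$ and $m=M-|J|$ inert inputs. The residual of a fit on this subset has the form
$$g-V_0-\sum_{t\le m}a_tz_t,\qquad V_0=\sqrt{2\rho}\Big(\zeta_0+\sum_{j=1}^{p_0}\zeta_jB_j\Big).$$
Here $\zeta_j=-\beta_j/\sqrt{2\rho}$ for active $j\notin J$, and the other $\zeta_j$ are free. Let $D$ be the mean squared residual.

*Step 1: an attainable fit.* For bounded $\zeta$, the normalization $r$ of $g-V_0$ is a target, and
$$\tfrac12\log\langle(g-V_0)^2\rangle=\rho\|\zeta\|^2+o(\rho),\qquad\gamma_r-\gamma=-3\sqrt{2\rho}\sum_{j\ge1}\zeta_jh_j+o(\sqrt\rho).$$
Therefore
$$m\rho+\mathcal V(r,\lambda)-\tfrac12\log\langle(g-V_0)^2\rangle=M\rho+c_n+\rho\,\Psi(J,\zeta,\lambda)+o(\rho),\tag{A.16}$$
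where
$$\Psi(J,\zeta,\lambda)=\Gamma(\lambda)-|J|-\|\zeta\|^2-2\lambda\sum_{j\ge1}\zeta_jh_j.$$
Let $\Psi^*$ be the maximum of $\Psi$ over $J$, $\lambda\in\mathcal D$, and finite $\zeta$ with $\zeta_j=-\theta_j$ for active $j\notin J$. It is attained because $\Gamma$ is upper semicontinuous. By Lemma 6, with probability tending to one, the least squares fit on $\widehat{\mathcal A}$ satisfies
$$-\tfrac12\log D\ge M\rho+c_n+\rho\Psi^*-o(\rho).\tag{A.17}$$
The remaining steps are deterministic. They concern any sequence of fits satisfying (A.17) on the event of Lemma 1.

*Step 2: a rough bound on the large coefficients.* By Lemma 1(c), the coefficient vector of $V_0+\sum a_tz_t$ has norm at most a constant $C_0$. Fix a large $K$. Let $V$ be the sum of $V_0$ and the $q$ inert terms with $|a_t|>K\sqrt\rho$. Let $N$ be the norm of the coefficient vector of $V$. Then $q\rho\le N^2/K^2\le\delta$, and the inert coefficients of $V$ have absolute sum at most $N^2/(K\sqrt\rho)$.

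Lemma 1(d) gives $|\langle gV\rangle|\le CN^2/K+o(\rho)$. With $T_1^2=11\max g^2+C_0^2T^2$, we have pointwise
$$(g-V)^2\wedge T_1^2\ge g^2-2gV+(V^2\wedge C_0^2T^2)-V^2/10.$$
For large $K$, Lemma 1(b) therefore yields
$$s:=\langle(g-V)^2\wedge T_1^2\rangle\ge1+N^2/2-o(\rho).\tag{A.18}$$

Put $v=e^{-2M\rho}$, and let $w$ be $v$ plus the sum of squares of the remaining $a_t$. Apply Lemma 1(a) with $r=g-V$ and with $Q$ equal to minus the squared residual divided by $2v$. By (A.1) and (A.17),
$$1+\log s\le\log w+s/w\le D/v+O(\sqrt\rho)\le1+O(\sqrt\rho).$$
It follows that $N^2=O(\sqrt\rho)$, $s\to1$, $w\to1$, and $D/v\to1$. In particular, the entries of $V$ are bounded.

*Step 3: there are no large inert coefficients.* The normalization $r$ of $g-V$ is now a target. Rescale the remaining coefficients accordingly, and append $q$ unused inert columns with zero coefficients. Step 2 shows that Lemma 5 applies.

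Taylor's theorem and Lemma 1(b) give $|\gamma_r-\gamma|\le C_1N+o(\rho)$ for large $n$. The constant $C_1$ does not depend on $K$, since the terms of order $N^2$ are $o(N)$. By Lemma 5 and (A.18),
$$-\tfrac12\log D\le M\rho+c_n+C_2(\rho+\sqrt\rho N)+2N^2/K^2-N^2/5,$$
where $C_2$ is also independent of $K$. Comparison with (A.17) gives $N\le C_3\sqrt\rho$ for large $n$, with the same $C_3$ for all large $K$. Choosing $K>C_3$ shows that $q=0$ and that $\zeta$ is bounded.

*Step 4: the selected set.* Pass to a subsequence on which $J$ is constant and $\zeta$ converges. By Lemma 5, (A.16), and (A.17), there is a $\lambda\in\mathcal D$ such that the limiting triple $(J,\zeta,\lambda)$ maximizes $\Psi$.

For fixed $\lambda$, this maximization separates over the inputs. Including $j$ contributes at best $\lambda^2h_j^2-1$. Excluding it contributes $2\lambda\theta_jh_j-\theta_j^2$. The difference is
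$$(\theta_j-\lambda h_j)^2-1.$$
Under the hypotheses of Theorem 1, $\mathcal D$ consists of the stated value of $\lambda$ alone. Under those of Theorem 2, $\lambda$ must maximize (3). Both theorems follow. ∎

**Proof of Theorem 3.** Part (a) follows from Theorems 1 and 2, since $|\lambda|\le\Lambda$ and $|h_j|\le\max|B|$.

For (b), let $g=g_0(x_1)g_0(x_2)$, where $g_0$ is a standardized narrow triangular bump at a maximizer of $|B|$. Then $\gamma=(\int g_0^3)^2>0$. As the bump narrows, $|h_j|=|\int g_0^2B|\to\max|B|$. Give $\theta_j$ the sign of $h_j$ and an absolute value slightly below $1+\Lambda|h_j|$. Theorem 1 shows that both inputs are discarded. ∎

**Proof of Theorem 4.** For a pure interaction, every $\theta_j$ is zero and $g$ is the standardization of $f$, whatever the basis. Under the hypothesis of (a), $h_j=0$, so Theorem 1 or 2 applies.

For (b), each input with nonconstant conditional variance defines a linear functional $b\mapsto\operatorname{Cov}(g^2,b(x_j))$ on the polynomials. It is nonzero because polynomials are dense. Choose a polynomial $b_0$ outside these finitely many kernels, and put $b=b_0+\sqrt Nx^N$. As $N\to\infty$, the added term has $L^1$ norm tending to zero, variance tending to $1/2$, and third moment tending to infinity. The relevant $h_j$ therefore have nonzero limits, while $\kappa\to\infty$. Theorem 1 gives the result for a large fixed $N$. ∎

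**Proof of Theorem 5.** Here $g=12f$, so $\theta_1=\theta_2=\gamma=0$ and $\gamma_4=6/25$. Since $E(g^2\mid x_j)=12(x_j-1/2)^2$ has variance $4/5$, we have $h_1=h_2=h$ with $h^2=4c_b^2/5$. Condition (4) is equivalent to
$$\Lambda^2(h^2-34/75)>1.$$

Suppose first that $\kappa_4\ge0$. Then $u(s)=e^{-2s}$ attains the maximum in (2) for every $\lambda$. Up to a constant, (3) equals
$$2(\lambda^2h^2-1)_+-\tfrac{68}{75}\lambda^2,$$
which is convex in $\lambda^2$. If (4) holds, then $\mathcal L=\{-\Lambda,\Lambda\}$ and $\Lambda|h|>1$. Under the reverse strict inequality, $\mathcal L=\{0\}$. Theorem 2 gives both conclusions.

If $\kappa_4<0$, Pearson's inequality gives $\kappa^2\le\kappa_4+2<2$. Hence $\Lambda^2h^2<8/45$. The reverse of (4) then holds, and Theorem 2 shows that both inputs are discarded.

Finally, for $b(x)=(2x-1)^2+\sqrt Nx^N/5$, as $N\to\infty$,
$$c_b^2\to\frac{4/45}{4/45+1/50}=\frac{40}{49}>\frac{17}{30},\qquad\kappa\to\infty.$$
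Thus (4) holds for all sufficiently large $N$. ∎

## References

Derrida, B. (1985), "A Generalization of the Random Energy Model Which Includes Correlations Between Energies," *Journal de Physique Lettres*, 46, 401–407.

El Gamal, A., and Kim, Y.-H. (2011), *Network Information Theory*, Cambridge University Press.

Fan, J., and Lv, J. (2008), "Sure Independence Screening for Ultrahigh Dimensional Feature Space," *Journal of the Royal Statistical Society, Series B*, 70, 849–911.

Fan, J., Shao, Q.-M., and Zhou, W.-X. (2018), "Are Discoveries Spurious? Distributions of Maximum Spurious Correlations and Their Applications," *The Annals of Statistics*, 46, 989–1017.

Guo, Y., Zhu, Z., and Fan, J. (2020), "Best Subset Selection Is Robust Against Design Dependence," arXiv:2007.01478.

Li, C., Chen, D., and Xiong, S. (2020), "Linear Screening for High-Dimensional Computer Experiments," arXiv:2006.07640.

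Li, R., Zhong, W., and Zhu, L. (2012), "Feature Screening via Distance Correlation Learning," *Journal of the American Statistical Association*, 107, 1129–1139.

Reeves, G., and Venkataramanan, R. (2026), "Lossy Compression via Sparse Regression Codes: Generalized Construction and Finite-Length Bounds," arXiv:2608.14494.

Roy, S., Tewari, A., and Zhu, Z. (2022), "High-Dimensional Variable Selection With Heterogeneous Signals: A Precise Asymptotic Perspective," arXiv:2201.01508.

Venkataramanan, R., Sarkar, T., and Tatikonda, S. (2014), "Lossy Compression via Sparse Linear Regression: Computationally Efficient Encoding and Decoding," *IEEE Transactions on Information Theory*, 60, 3265–3278.

Venkataramanan, R., and Tatikonda, S. (2017), "The Rate-Distortion Function and Excess-Distortion Exponent of Sparse Regression Codes With Optimal Encoding," *IEEE Transactions on Information Theory*, 63, 5228–5243.

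Xiong, S. (2014), "Better Subset Regression," *Biometrika*, 101, 71–84.

Xu, C., and Chen, J. (2014), "The Sparse MLE for Ultrahigh-Dimensional Feature Screening," *Journal of the American Statistical Association*, 109, 1257–1269.
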